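\documentclass[a4paper]{amsart}

\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Zz}{\mathbb Z}
\newcommand{\1}{\mathbf 1}
\newcommand{\Var}{\operatorname{Var}}

\title[One-cut risk profiles of independent sums]
{One-Cut Risk Profiles of Independent Symmetric Sums:\\
A Convolution Theorem, Lattices, and Higher Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\raggedbottom

\begin{abstract}
We ask which properties of the one-cut quadratic risk profile survive the
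addition of an independent loss.  Call a symmetric integrable law
\emph{single-well} if the gain from a cut, as a function of cumulative mass,
does not increase away from the median.  We prove that adding an independent
integrable variable $Z$ preserves this class if and only if $Z$ is single-well
and unimodal.  Hence the unimodal single-well laws form a convolution
semigroup.  It contains the symmetric log-concave laws and the Student laws
with at least two degrees of freedom.  In contrast, no nondegenerate symmetric
$Z$ of finite variance preserves convexity of the profile, or optimality of the
central cut, for all symmetric laws.  We also prove a lattice version, with a
discrete form of the condition, and show that optimal two-regime partitions
pass through the center in finite-variance linear models with independent
symmetric log-concave or Student factors.
\end{abstract}

\maketitle

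\section{Introduction}\label{sec:introduction}

The loss of a portfolio is a sum, and its law is rarely available in closed
form.  A shape condition on a loss is therefore most useful when it can be
checked on independent summands.  Two classical results are of this kind.
Wintner proved that symmetric unimodal laws are closed under convolution, and
Ibragimov proved that the laws whose convolution with every unimodal law is
unimodal are exactly the log-concave ones; see
\cite{ibragimov,dharmadhikari-joagdev}.  This paper gives results of both types
for the two-regime description of a loss.

Split a loss $X$ into its lowest fraction $u$ and the remainder, and represent
each part by its mean.  The mean squared error is
\[
 \mathcal W_X(u)=\Var(X)-B_X(u),
\]
where the gain $B_X(u)$ is the variance between the two regimes.  Nistor and
Popescu \cite{nistor-popescu} call $\mathcal W_X$ the one-cut risk profile.
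They show that it is convex under log-concavity assumptions, for atomless laws
and, in polygonal form, on a lattice.  They then use a symmetry condition to
place its minimum at the center.  Our question is what remains of this picture
when an independent loss is added to $X$.

For a symmetric law there are three natural properties, each implying the
next: the profile is convex; the profile is monotone on each side of $u=1/2$;
the central cut is optimal.  We call the second one the single-well property.
It turns out to be the only one of the three which is stable.  The main theorem
states that an integrable $Z$ preserves it, for all symmetric $X$, exactly when
$Z$ has the property and is unimodal.  If neither summand is degenerate, the
sum has a unique self-consistent cut, that is, a unique solution of Lloyd's
conditions.  On the other hand, for every nondegenerate symmetric $Z\in L^2$,
each of the other two properties is lost for some bounded symmetric $X$.

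The gain as a function of $u$ goes back at least to Hartigan \cite{hartigan}.
Uniqueness of the self-consistent cut for log-concave densities follows from
the work of Trushkin and Kieffer \cite{trushkin,kieffer}; see also
\cite{tarpey,mease-nair,nistor-popescu-continuous}.  Flury \cite{flury} found
the local condition at the center of a symmetric law, and Yamamoto and
Shinozaki \cite{yamamoto-shinozaki} treated a class of location mixtures.
Bounds for the optimal error of a sum are given in
\cite{nistor-popescu-convex}.  The sufficient conditions which were known to
pass to independent sums are, to our knowledge, all of log-concavity type, for
the density or for the two tails \cite{prekopa,barlow-marshall-proschan}.  They
force exponential decay.  Our theorem applies, for instance, to every linear
combination of independent symmetric log-concave variables and Student
variables with at least two degrees of freedom, with arbitrary weights.

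The result can also be read in terms of risk measures.  A symmetric law is
single-well precisely when its expectile \cite{newey-powell} is at most its
quantile at every level above $1/2$.  Koenker \cite{koenker} found the law for
which the two coincide, and extreme levels are compared in
\cite{bellini-klar-mueller-rosazza}.  We obtain that this inequality between
expectile and Value-at-Risk, required at all levels above $1/2$, is inherited
by sums of independent symmetric unimodal losses.

The paper is arranged as follows.  Section~\ref{sec:profile} expresses the
profile through the function $t\mapsto\E|X-t|$, which is linear in the law.
Section~\ref{sec:sums} proves the convolution theorem, and
Section~\ref{sec:lattice} its lattice version.
Section~\ref{sec:counterexamples} shows that the neighboring properties are
unstable and that symmetry cannot be dropped.  Random vectors are treated in
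Section~\ref{sec:vectors}.

\part{Scalar laws: convolution and lattices}

\section{The profile and the mean absolute deviation}\label{sec:profile}

Convolution has no simple description in cumulative-mass coordinates.  In this
section we replace the profile by a function of the threshold which has the
same supremum and carries the monotonicity we need.

Symmetry always means symmetry about zero, and the terms of a sum are always
independent.  Let $X$ be integrable and centered, with left-continuous quantile
function $Q$.  For $0<u<1$ put
\[
 S_X(u):=\int_u^1Q(v)\,dv,\qquad
 a(u):=-\frac{S_X(u)}u,\qquad b(u):=\frac{S_X(u)}{1-u},\qquad
 B_X(u):=\frac{S_X(u)^2}{u(1-u)}.
\]
Thus $a(u)$ and $b(u)$ are the regime means.  The gain $B_X$ makes sense even
if the variance is infinite.  A \emph{cut} is a pair $(u,t)$ with $0<u<1$ and
$\Pp(X<t)\leq u\leq\Pp(X\leq t)$.  It is \emph{self-consistent} if
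$t=(a(u)+b(u))/2$.  A cut may divide an atom; cuts which keep atoms whole are
the subject of Section~\ref{sec:lattice}.

Define
\begin{equation}\label{eq:U-Gamma}
 U_X(t):=\E|X-t|,\qquad
 \Gamma_X(t):=U_X(t)^2-t^2=4\,\E(X-t)_+\,\E(t-X)_+.
\end{equation}
The function $U_X$ is convex and $1$-Lipschitz.  Its left and right
derivatives are $2\Pp(X<t)-1$ and $2\Pp(X\leq t)-1$.  Conversely, a convex $U$
with $U(t)-|t|\to0$ as $|t|\to\infty$ equals $U_X$ for the centered law
$U''/2$; see \cite{chacon-walsh}.  For a sum we have
$U_{X+Z}(t)=\E U_X(t-Z)$.  Finally, $t\mapsto t-(2u-1)U_X(t)$ is an increasing
bijection of $\R$, and its zero $e_X(u)$ is the expectile of level $u$.

\begin{proposition}[Threshold form of the gain]\label{prop:threshold}
For every cut $(u,t)$, with $p:=2u-1$,
\begin{equation}\label{eq:threshold}
 B_X(u)=\Gamma_X(t)+\frac{(pU_X(t)-t)^2}{1-p^2},\qquad
 \frac{a(u)+b(u)}2-t=\frac{pU_X(t)-t}{1-p^2}.
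\end{equation}
The function $B_X$ is locally Lipschitz.  If $X$ is nondegenerate, then
$B_X'(u)$ has the sign of $pU_X(Q(u))-Q(u)$ for almost every $u$.  Moreover,
$\sup B_X=\sup\Gamma_X$.
\end{proposition}

\begin{proof}
For every real $t$,
\begin{equation}\label{eq:duality}
 U_X(t)\geq\int_0^u(t-Q)+\int_u^1(Q-t)=pt+2S_X(u),
\end{equation}
with equality when $(u,t)$ is a cut.  Since $4u(1-u)=1-p^2$, at a cut we have
\[
 B_X(u)=\frac{(U_X(t)-pt)^2}{1-p^2},\qquad
 \frac{a(u)+b(u)}2=\frac{p(U_X(t)-pt)}{1-p^2},
\]
and \eqref{eq:threshold} follows.  Differentiating the definition of $B_X$
gives $B_X'=(b-a)(a+b-2Q)$ almost everywhere, as in \cite{nistor-popescu}.
For a nondegenerate law $b>a$, so the sign is given by \eqref{eq:threshold}.

If $\Gamma_X(t)>0$, then $(\Pp(X\leq t),t)$ is a cut, and its gain is at least
$\Gamma_X(t)$.  In the other direction, \eqref{eq:duality} at $e=e_X(u)$ gives
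$0\leq2S_X(u)\leq(1-p^2)U_X(e)$.  Hence
$B_X(u)\leq(1-p^2)U_X(e)^2=\Gamma_X(e)$.
\end{proof}

\begin{definition}\label{def:single-well}
A random variable $X$ is \emph{single-well} if it is symmetric and integrable
and $B_X$ is nonincreasing on $[1/2,1)$.
\end{definition}

The constant $0$ is single-well.  For a symmetric law $B_X(1-u)=B_X(u)$, so
convexity of the profile implies the single-well property, which in turn makes
the central cut optimal.

\begin{proposition}[Equivalent conditions]\label{prop:equivalent}
For a symmetric integrable $X$ the following are equivalent:
\begin{enumerate}
\item $X$ is single-well;
\item $e_X(u)\leq Q(u)$ for $1/2<u<1$;
\item $\Gamma_X$ is nonincreasing on $[0,\infty)$;
\item for every $t>0$,
\begin{equation}\label{eq:criterion}
 \Pp(|X|\leq t)\,U_X(t)\leq t.
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
We may assume that $X$ is nondegenerate.  Condition (2) says that
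\begin{equation}\label{eq:quantile-form}
 (2u-1)U_X(Q(u))\leq Q(u),\qquad 1/2<u<1.
\end{equation}
Both sides are left-continuous, so Proposition~\ref{prop:threshold} shows that
(1) and (2) are equivalent.  By symmetry the right derivative of $U_X$ at
$t\geq0$ is $\Pp(|X|\leq t)$, which gives the equivalence of (3) and (4).

Assume (4); by right-continuity it also holds at $t=0$.  For $u>1/2$ and
$t=Q(u)$ we have $t\geq0$ and $2u-1\leq\Pp(|X|\leq t)$, and
\eqref{eq:quantile-form} follows.  Conversely, assume (2) and let $t>0$ satisfy
$\Pp(|X|\leq t)>0$.  For $1/2<u<\Pp(X\leq t)$ we have $e_X(u)\leq Q(u)\leq t$,
and hence $(2u-1)U_X(t)\leq t$.  Letting $u\uparrow\Pp(X\leq t)$ proves (4).
\end{proof}

Letting $t\downarrow0$ in \eqref{eq:criterion} shows that a nondegenerate
single-well law has no atom at zero.  For a continuous density $f$ the same
limit gives the condition $2f(0)\E|X|\leq1$ of \cite{flury}.

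We call a nondegenerate single-well $X$ \emph{strictly single-well} if
\eqref{eq:criterion} is strict whenever $t>0$ and $\Pp(X>t)>0$.  In this case
\emph{$(1/2,0)$ is the only self-consistent cut}.  Indeed, by
\eqref{eq:threshold} such a cut satisfies $pU_X(t)=t$.  If $t>0$, then $p<1$
gives $U_X(t)>t$, so that $\Pp(X>t)>0$, and $p\leq\Pp(|X|\leq t)$ contradicts
strictness.  The case $t<0$ is symmetric, and $t=0$ forces $p=0$.

\begin{proposition}[Basic examples]\label{prop:examples}
Nondegenerate symmetric log-concave laws and Student laws with $\nu>2$ degrees
of freedom are strictly single-well.  The Student law with $\nu=2$ is
single-well, with constant $\Gamma_X$.
\end{proposition}

\begin{proof}
The log-concave case is known \cite{trushkin,tarpey}, and
\eqref{eq:U-Gamma} gives a short argument.  Both factors there are log-concave
by Pr\'ekopa's theorem \cite{prekopa}.  Thus $\Gamma_X$ is even and
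log-concave, hence nonincreasing on $[0,\infty)$.  If $\Gamma_X'(t)=0$ and
$\Gamma_X(t)=c>0$ for some $t>0$, then $\Gamma_X=c$ on $[0,t]$.  On this
interval $2\E(X-x)_+=\sqrt{c+x^2}-x$ would be strictly log-convex, which is
impossible.

For the Student density $f$ and $t>0$, put $P(t):=\Pp(|X|\leq t)$ and
\[
 s(t):=\E[X\1_{\{X>t\}}]=\tau(t)f(t),\qquad
 \tau(t):=\frac{\nu+t^2}{\nu-1}.
\]
Then $U_X=tP+2s$, and $t-PU_X=t\Phi$ with $\Phi:=1-P^2-2Ps/t$.  From $P'=2f$
and $s'=-tf$ we obtain
\[
 \Phi'=\frac{2f}{t^2}K,\qquad K:=P(\tau-t^2)-2ts,\qquad
 K'=P(\tau'-2t)=2tP\,\frac{2-\nu}{\nu-1}.
\]
Since $K(0)=0$ and $\Phi(\infty)=0$, we have $\Phi>0$ when $\nu>2$ and
$\Phi=0$ when $\nu=2$.
\end{proof}

Up to scale, the case $\nu=2$ is Koenker's law \cite{koenker}.

\section{The convolution theorem}\label{sec:sums}

We now determine all the summands which preserve the single-well property.  A
symmetric law is \emph{unimodal} if its distribution function is concave on
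$(0,\infty)$.  By Khintchine's theorem this holds exactly when it is the law of
$V\eta$, where $V\geq0$ and $\eta$ is uniform on $[-1,1]$ and independent of
$V$.  Symmetric unimodal laws are closed under weak limits and, by Wintner's
theorem, under convolution.  These three facts can be found in
\cite[Chapter~1]{dharmadhikari-joagdev}.

\begin{theorem}[Preservation of a single well]\label{thm:main}
For an integrable random variable $Z$ the following are equivalent:
\begin{enumerate}
\item $X+Z$ is single-well for every single-well $X$ independent of $Z$;
\item the same holds for every bounded single-well $X$;
\item $Z$ is single-well and unimodal.
\end{enumerate}
If these conditions hold, $X$ is single-well, and both $X$ and $Z$ are
nondegenerate, then $X+Z$ is strictly single-well.
\end{theorem}

The necessity of unimodality will come from perturbing a very wide Student law
with two degrees of freedom.  Near such a law, adding $Z$ acts almost linearly
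on $\Gamma$.

\begin{lemma}[Almost flat test laws]\label{lem:test}
Let $h\geq0$ be a compactly supported $C^2$ function with $|h''|\leq1$.  For
all large $n$ there are a bounded centered $X_n$ and a number $T_n$, with
$\operatorname{supp}h\subset(-T_n,T_n)$, such that
\[
 \Gamma_{X_n}=n^2+h\quad\text{on }[-T_n,T_n],
\]
while $\Gamma_{X_n}$ is nondecreasing to the left of this interval and
nonincreasing to its right.  If $h$ is even, $X_n$ is symmetric.  For every
centered integrable $Z$ and all real $s,t$,
\begin{equation}\label{eq:linearization}
 \Gamma_{X_n+Z}(t)-\Gamma_{X_n+Z}(s)\longrightarrow\E h(t-Z)-\E h(s-Z).
\end{equation}
\end{lemma}

\begin{proof}
Put $k(x):=x^2+h(x)$ and $U_n:=\sqrt{n^2+k}$.  Convexity of $U_n$ amounts to
$2k''(n^2+k)\geq(k')^2$.  This is immediate outside the support of $h$.  On the
support it holds for large $n$, because $k''\geq1$.  Since $U_n(x)-|x|\to0$ at
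infinity, there is a centered $\xi_n$ with $U_{\xi_n}=U_n$.

By dominated convergence $n^{-1}\E U_n(t-Z)\to1$.  Moreover,
\[
 n\bigl(U_n(t-Z)-U_n(s-Z)\bigr)
 =\frac{n}{U_n(t-Z)+U_n(s-Z)}\bigl(k(t-Z)-k(s-Z)\bigr).
\]
The first factor is at most $1/2$ and tends to $1/2$.  The second is
integrable, with mean $t^2-s^2+\E h(t-Z)-\E h(s-Z)$.  Factoring
$U_{\xi_n+Z}(t)^2-U_{\xi_n+Z}(s)^2$ now gives \eqref{eq:linearization} with
$\xi_n$ in place of $X_n$.

To obtain $X_n$, replace $\xi_n$ by its conditional mean on each of the events
$\{\xi_n>T_n\}$ and $\{\xi_n<-T_n\}$.  Choose $T_n$ beyond the support of $h$
and so large that $\E|X_n-\xi_n|\leq n^{-2}$.  This changes
$\Gamma_{\xi_n+Z}(t)$ by $O(1/n)$, so \eqref{eq:linearization} persists.  On
$[-T_n,T_n]$ we still have $U_{X_n}=U_n$.  From $T_n$ up to the new right atom,
$U_{X_n}$ is the tangent line of $U_n$ at $T_n$.  Hence $\Gamma_{X_n}$ is
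concave there, with initial slope zero, and it vanishes beyond the atom.  The
left side is treated in the same way.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly (1) implies (2).  Assume (2).  The choice $X=0$ shows that $Z$ is
single-well.  Let $h$ be an even, compactly supported $C^2$ probability density
which is nonincreasing on $[0,\infty)$, and apply Lemma~\ref{lem:test} to a
small multiple of $h$.  By Proposition~\ref{prop:equivalent} the variables
$X_n$ are single-well, and hence so are $X_n+Z$.  By \eqref{eq:linearization},
the even density $t\mapsto\E h(t-Z)$ is nonincreasing on $[0,\infty)$.
Shrinking the support of $h$ exhibits the law of $Z$ as a weak limit of
symmetric unimodal laws.  This proves (3).

Assume now (3), and let $X$ be single-well.  We may suppose that $X$ and $Z$
are nondegenerate.  Write $Z=V\eta$.  Then $V>0$ almost surely, since $Z$ has
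no atom at zero.  Put
\[
 g(y):=\E\frac1{y\vee V},\qquad y\geq0.
\]
For $y>0$ we have $\Pp(|Z|\leq y)=yg(y)$.  Therefore \eqref{eq:criterion} for
$Z$ reads
\begin{equation}\label{eq:Z-hypothesis}
 g(y)U_Z(y)\leq1,\qquad y\geq0,
\end{equation}
where $y=0$ is included by monotone convergence.  In particular $g$ is finite
and continuous on $[0,\infty)$.

Fix $t>0$ and set $Y:=|t-X|$.  Since $U_Z$ is even and
$|x+v|+|x-v|=2(|x|\vee v)$ for $v>0$, we can write
\[
 m:=U_{X+Z}(t)=\E U_Z(Y),\qquad
 N(v):=\frac{U_X(t+v)+U_X(t-v)}2=\E(Y\vee v).
\]
Averaging the right derivative of $U_X$ over $t-V\eta$ gives
\begin{equation}\label{eq:small-ball}
 \Pp(|X+Z|\leq t)=\E\,\frac{U_X(t+V)-U_X(t-V)}{2V}.
\end{equation}
Because $X$ is single-well,
\[
 U_X(t+v)^2-U_X(t-v)^2=4tv+\Gamma_X(t+v)-\Gamma_X(|t-v|)\leq4tv.
\]
Dividing by $4vN(v)$ and using \eqref{eq:small-ball}, we obtain
\begin{equation}\label{eq:step-one}
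 \Pp(|X+Z|\leq t)\leq t\,\E\frac1{N(V)}.
\end{equation}
Next, for each $v>0$ the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:step-two}
 \frac{m^2}{N(v)}=\frac{(\E U_Z(Y))^2}{\E(Y\vee v)}
 \leq\E\frac{U_Z(Y)^2}{Y\vee v}.
\end{equation}
We integrate this with respect to the law of $V$ and apply
\eqref{eq:Z-hypothesis}:
\begin{equation}\label{eq:step-three}
 m^2\,\E\frac1{N(V)}\leq\E\bigl[U_Z(Y)^2g(Y)\bigr]\leq\E U_Z(Y)=m.
\end{equation}
Together, \eqref{eq:step-one} and \eqref{eq:step-three} give
$m\,\Pp(|X+Z|\leq t)\leq t$.  This is \eqref{eq:criterion} for $X+Z$, and (1)
follows.

For the last assertion, suppose that $m\,\Pp(|X+Z|\leq t)=t$.  We must show
that $X+Z\leq t$ almost surely.  Equality holds in \eqref{eq:step-one} and
\eqref{eq:step-three}, and in \eqref{eq:step-two} for almost every value of
$V$.  Since $X$ is symmetric and nondegenerate, $Y$ is not constant.  Let $y_1$
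be the smallest point of its support and let $y_2>y_1$ be another one.  The
equality case of Cauchy--Schwarz and continuity give
\begin{equation}\label{eq:equality}
 \frac{y_2\vee V}{y_1\vee V}=\frac{U_Z(y_2)}{U_Z(y_1)}
 \quad\text{almost surely},\qquad g(y_1)U_Z(y_1)=1.
\end{equation}
The function $v\mapsto(y_2\vee v)/(y_1\vee v)$ is nonincreasing, and it is
strictly decreasing between $y_1$ and $y_2$.  If $\Pp(V>y_1)>0$, the first
identity in \eqref{eq:equality} therefore forces $V\geq y$ almost surely for
some $y>y_1$.  But $U_Z$ is strictly increasing on $[0,\infty)$, its derivative
at $x>0$ being $xg(x)>0$.  We would get
$g(y)U_Z(y)=g(y_1)U_Z(y)>1$, contrary to \eqref{eq:Z-hypothesis}.

Thus $0<V\leq y_1$ almost surely.  By the definition of $y_1$, the interval
$I=(t-y_1,t+y_1)$ carries no mass of $X$, so $U_X$ is affine on $I$.  Equality
in \eqref{eq:step-one} shows that $\Gamma_X$ is constant on
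$(|t-v|,t+v)\subset I$ for some $v\in(0,y_1]$.  The slope of $U_X$ on $I$ must
then have square one.  It is nonnegative, so it equals one, which means that
$X\leq t-y_1$ almost surely.  Hence $X+Z\leq t$.
\end{proof}

\begin{corollary}[A convolution semigroup]\label{cor:semigroup}
The unimodal single-well laws are closed under scaling and convolution.  In
particular, let $X_1,\dots,X_n$ be independent, each symmetric log-concave or
Student with at least two degrees of freedom, and let $X=\sum c_iX_i$ be
nondegenerate.  Then the central cut maximizes $B_X$, and $e_X(u)\leq Q(u)$ for
$1/2<u<1$.  Unless $X$ has a rescaled Student law with two degrees of freedom,
the central cut is its only self-consistent cut.
\end{corollary}

\begin{proof}
Scaling is immediate.  For sums, combine Theorem~\ref{thm:main} with Wintner's
theorem.  The rest follows from Propositions~\ref{prop:equivalent} and
\ref{prop:examples} and the last assertion of Theorem~\ref{thm:main}.
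\end{proof}

Only one summand in Theorem~\ref{thm:main} has to be unimodal.  For example, a
symmetric variable $X$ with values $\pm c$ has $\Gamma_X(t)=(c^2-t^2)_+$.
Hence, for every nondegenerate unimodal single-well $Z$ and every $c>0$, the
equal mixture of the laws of $Z-c$ and $Z+c$ has a unique self-consistent cut;
compare \cite{yamamoto-shinozaki}.

\section{Lattice laws and whole atoms}\label{sec:lattice}

For discrete laws it is natural to forbid cuts inside an atom, as in
\cite{nistor-popescu}.  Definition~\ref{def:single-well} is then too
restrictive, since it excludes an atom at the center.  We obtain a suitable
condition by testing $\Gamma_X$ only at the sites.

Let $X$ be symmetric and integrable, with values in
$\Lambda_X\in\{\Zz,\Zz+\frac12\}$.  We say that $X$ is \emph{lattice
single-well} if $\Gamma_X$ is nonincreasing on $\Lambda_X\cap[0,\infty)$, and
\emph{lattice unimodal} if its masses are nonincreasing on this set.  In the
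notation of \cite{nistor-popescu}, $\Gamma_X(x_i)=4A_iC_i$.  The next result
shows that the first condition is sufficient for a single well of the
whole-atom profile.  We do not claim that it is necessary.

\begin{proposition}[Crossing an atom]\label{prop:atom}
Let $X$ be lattice single-well, and let $x>0$ be an atom with $\Pp(X>x)>0$.
Then
\[
 B_X\bigl(\Pp(X\leq x)\bigr)<B_X\bigl(\Pp(X<x)\bigr).
\]
Consequently, if $X$ is nondegenerate, the only locally optimal whole-atom cuts
are those with lower regime $\{X<0\}$ or $\{X\leq0\}$.
\end{proposition}

\begin{proof}
Let $0\leq p_-<p_+<1$ be the one-sided slopes of $U_X$ at $x$, and put
\[
 d(p):=\frac{x-pU_X(x)}{\sqrt{1-p^2}}.
\]
By \eqref{eq:threshold} the two gains are $\Gamma_X(x)+d(p_\pm)^2$.  The
function $d$ is strictly decreasing, because
$d'(p)=(px-U_X(x))(1-p^2)^{-3/2}$.  We have $U_X(x\pm1)=U_X(x)\pm p_\pm$.
Substitution in $\Gamma_X(x+1)\leq\Gamma_X(x)\leq\Gamma_X(x-1)$ gives
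\[
 d(p_+)\geq-\tfrac12\sqrt{1-p_+^2},\qquad
 d(p_-)\geq\tfrac12\sqrt{1-p_-^2}.
\]
It follows that $-d(p_-)<d(p_+)<d(p_-)$, which is the required inequality.  The
negative atoms are handled by symmetry.
\end{proof}

Symmetric log-concave mass sequences are lattice single-well.  Indeed, at the
sites both factors in \eqref{eq:U-Gamma} are convolutions of log-concave
sequences.  Heavy-tailed examples come from unbiased rounding, which moves $X$
to one of the two neighboring sites without changing its conditional mean.
Rounding does not alter $U_X$ at the sites, so it turns single-well laws into
lattice single-well laws.  The rounded mass at $x$ is $\E(1-|x-X|)_+$, so by
Wintner's theorem unimodality is retained as well.

\begin{theorem}[Lattice convolution]\label{thm:lattice}
Let $Z$ be integrable, with values in $\Zz$ or in $\Zz+\frac12$.  Then $X+Z$ is
lattice single-well for every independent lattice single-well $X$ if and only
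if $Z$ is lattice single-well and lattice unimodal.
\end{theorem}

\begin{proof}
Since $U_X$ is affine between sites, at a midpoint $t\in\Lambda_X+\frac12$ we
have
\[
 \Gamma_X(t+\tfrac12)-\Gamma_X(t-\tfrac12)=2\bigl(U_X(t)U_X'(t)-t\bigr).
\]
Thus the lattice condition is exactly \eqref{eq:criterion} at the positive
midpoints.

Suppose that $Z$ is lattice single-well and lattice unimodal.  There is then a
positive variable $V$, with values in $\Lambda_Z+\frac12$, such that
conditionally on $V$ the law of $Z$ is uniform on the $2V$ sites in $(-V,V)$.
Define $g$ as before.  The identity $\Pp(|Z|\leq y)=yg(y)$, and hence
\eqref{eq:Z-hypothesis}, holds at the positive midpoints of $\Lambda_Z$.  If
$0$ is a midpoint, then $V\geq1$ and $g(0)U_Z(0)\leq g(1)U_Z(1)\leq1$.

Let $t$ be a positive midpoint of $\Lambda_X+\Lambda_Z$.  For $z\in\Lambda_Z$,
\[
 U_X'(t-z)=U_X(t-z+\tfrac12)-U_X(t-z-\tfrac12).
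\]
Summing over the sites in $(-V,V)$ shows that \eqref{eq:small-ball} remains
true.  The points $t+V$ and $|t-V|$ lie in $\Lambda_X$, so
\eqref{eq:step-one} holds.  The variable $Y=|t-X|$ takes values in
$\Lambda_Z+\frac12$, so \eqref{eq:step-three} holds too.  This proves
\eqref{eq:criterion} for $X+Z$ at $t$.

Conversely, the choice $X=0$ shows that $Z$ must be lattice single-well.  In
Lemma~\ref{lem:test} take a nonzero even $h$, supported in $(-1,1)$ and
nonincreasing on $[0,\infty)$.  Round $X_n$ to $\Zz$ without bias.  The result
is lattice single-well, and $\Gamma_{X_n+Z}$ is unchanged on $\Lambda_Z$.  For
$t\in\Lambda_Z$ we have $\E h(t-Z)=h(0)\Pp(Z=t)$.  Therefore
\eqref{eq:linearization} shows that $Z$ is lattice unimodal.
\end{proof}

\section{Properties which no summand preserves}\label{sec:counterexamples}

We return to laws on the line.  The following result explains the choice of the
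class in Theorem~\ref{thm:main}.  It applies in particular to Gaussian $Z$.

\begin{theorem}[Three unstable properties]\label{thm:negative}
Let $Z\in L^2$ be symmetric and nondegenerate.  Each of the following occurs
for some bounded centered $X$ independent of $Z$.
\begin{enumerate}
\item $X$ is symmetric and atomless and $\mathcal W_X$ is convex, but
$\mathcal W_{X+Z}$ is not convex.
\item $X$ is symmetric and $u=1/2$ minimizes $\mathcal W_X$, but it does not
minimize $\mathcal W_{X+Z}$.
\item $\mathcal W_X$ is first nonincreasing and then nondecreasing, but
$\mathcal W_{X+Z}$ is not of this form.  Here $X$ is not symmetric.
\end{enumerate}
\end{theorem}

\begin{proof}
The three properties are invariant under scaling.  We may therefore take
$\E Z^2=1$ and replace $Z$ by $\varepsilon Z$ with any $\varepsilon>0$.  If
$U_X$ is $C^2$ on an open interval, then uniformly on its compact subsets
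\begin{equation}\label{eq:expansion}
 U_{X+\varepsilon Z}=U_X+\tfrac12\varepsilon^2U_X''+o(\varepsilon^2).
\end{equation}
Indeed, since $U_X$ is Lipschitz, the second-order Taylor remainder for an
increment $z$ is at most $z^2\omega(z)$ in absolute value, where $\omega$ is
bounded and tends to zero at the origin.

For (1), write $w(u)=u(1-u)$.  Given $0<\beta<1/6$, define
\[
 B(u)=B(1-u):=\min\{3u,\,u+\beta\}\quad(0\leq u\leq\tfrac12),\qquad
 S:=\sqrt{wB}.
\]
The function $B$ is concave, and so is $S$, being a geometric mean of concave
functions.  Hence $Q=-S'$ is the quantile function of a bounded symmetric $X$
with $B_X=B$.  On each interval where $B$ is affine, differentiation gives
\begin{equation}\label{eq:G}
 -\frac{wS''}{S}=1+\frac w4\Bigl(\frac{w'}w-\frac{B'}B\Bigr)^2=:\frac1G.
\end{equation}
In particular $Q$ is strictly increasing, so $X$ is atomless.  For
$\beta/2<u<1/2$ the function $U_X$ is $C^2$ near $Q(u)$, with
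$U_X''(Q(u))=-2/S''(u)$.

Fix such a $u$.  By \eqref{eq:duality}, $2S_{X+\varepsilon Z}(u)$ is the
minimum of the convex function $U_{X+\varepsilon Z}(t)-(2u-1)t$.  Its
minimizers tend to $Q(u)$, the unique minimizer for $\varepsilon=0$.  Applying
\eqref{eq:expansion} at these minimizers and at $Q(u)$, we find
$S_{X+\varepsilon Z}(u)=S(u)-\varepsilon^2/(2S''(u))+o(\varepsilon^2)$.  Thus
\[
 B_{X+\varepsilon Z}(u)=u+\beta+\varepsilon^2G(u)+o(\varepsilon^2).
\]
By \eqref{eq:G}, $G(j\beta)/\beta\to4j(j+1)^2$ as $\beta\downarrow0$.  For
$j=1,2,3$ the limits are $16$, $72$ and $192$.  We can therefore fix $\beta$
with $G(\beta)+G(3\beta)>2G(2\beta)$.  For small $\varepsilon$ the gain
$B_{X+\varepsilon Z}$ is then not concave.

For (2), note that a symmetric law has $B_X(1/2)=\Gamma_X(0)$.  By
Proposition~\ref{prop:threshold}, its central cut is optimal exactly when
$\Gamma_X\leq\Gamma_X(0)$.  Since $\Pp(Z=0)<1$, we can choose $\delta>0$ small,
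then $L$ large, and then $t$ large, so that
\[
 \Pp(|Z|\leq\delta)+\Pp(|Z|\geq t-L-1)<\Pp(|Z|\leq L).
\]
In Lemma~\ref{lem:test} take a nonzero even $h$ which vanishes for
$\delta\leq|x|\leq t-L-1$ and equals its maximum at $0$ and on $[t-L,t+L]$.
Then $\Gamma_{X_n}\leq\Gamma_{X_n}(0)$, while $\E h(t-Z)>\E h(-Z)$.  By
\eqref{eq:linearization}, $\Gamma_{X_n+Z}(t)>\Gamma_{X_n+Z}(0)$ for large $n$.

For (3), take a nonzero $h$ supported in $[1,2]$, nondecreasing up to $3/2$ and
nonincreasing afterwards, and let $X=X_n$ for one large $n$.  Then $\Gamma_X$
is nondecreasing up to $3/2$, has derivative zero there, and is nonincreasing
afterwards.  At any cut, $2(pU_X(t)-t)$ lies between the one-sided derivatives
of $\Gamma_X$ at $t$.  By Proposition~\ref{prop:threshold}, $B_X$ is first
nondecreasing and then nonincreasing.

Put $X':=X+\varepsilon Z$.  On $(-1,1)$ we have $U_X(t)=\sqrt{n^2+t^2}$, and
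\eqref{eq:expansion} gives
\[
 \Gamma_{X'}(t)=n^2+\frac{\varepsilon^2n^2}{n^2+t^2}+o(\varepsilon^2).
\]
Also $\Gamma_{X'}\geq\Gamma_X$ by Jensen's inequality.  For small
$\varepsilon$, the value $\Gamma_{X'}(1/2)$ is therefore less than both
$\Gamma_{X'}(0)$ and $\Gamma_{X'}(3/2)$.  The minimum of $\Gamma_{X'}$ on
$[0,3/2]$ is thus positive and is attained at an interior point $t_1$.  Zero
lies between the one-sided derivatives there, so some cut $(u_1,t_1)$ of $X'$
satisfies $(2u_1-1)U_{X'}(t_1)=t_1$.  By \eqref{eq:threshold} its gain equals
$\Gamma_{X'}(t_1)$, and the cuts at $0$ and at $3/2$ have strictly larger
gains.  They lie on opposite sides of $u_1$, which proves (3).
\end{proof}

\part{Independent factors in several dimensions}

\section{Central halfspaces}\label{sec:vectors}

An optimal two-regime partition of a random vector is given by a halfspace
\cite{nistor-popescu-continuous,nistor-popescu}.  An example in
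\cite{nistor-popescu} shows that its boundary need not pass through the center
of a centrally symmetric law.  We show that it does in linear models with
suitable independent factors, because every projection of such a model is a sum
covered by Theorem~\ref{thm:main}.

Fix a symmetric positive definite matrix $M$, with inner product
$\langle x,y\rangle_M=x^{\mathsf T}My$ and norm $\|\cdot\|_M$.  Let $X$ be a
centered square-integrable vector and let $A$ be an event with $0<\Pp(A)<1$.
Put $a=\E[X\mid A]$ and $b=\E[X\mid A^c]$.  The quadratic risk of the partition
is $\E\|X\|_M^2-B(A)$, where
\[
 B(A):=\frac{\|\E[X\1_A]\|_M^2}{\Pp(A)\Pp(A^c)}.
\]
The partition is \emph{self-consistent} if $a\neq b$ and $X$ is almost surely
assigned to a nearest one of $a,b$.  For nondegenerate $X$ every optimal
partition is self-consistent, since otherwise a reassignment would lower the
risk.

\begin{theorem}[Linear factor models]\label{thm:vector}
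Let $X=\sum_{j=1}^nL_jX_j$ be nondegenerate, where the $L_j$ are matrices and
the $X_j$ are independent, centrally symmetric, square-integrable vectors.
Assume that every nondegenerate linear functional of each $X_j$ is unimodal and
strictly single-well.  This holds if each $X_j$ is symmetric log-concave or
multivariate Student with more than two degrees of freedom.  Then every
self-consistent partition satisfies
\[
 a=-b,\qquad A=\{\langle b,X\rangle_M<0\}\quad\text{up to a null set}.
\]
Moreover,
\begin{equation}\label{eq:vector-optimum}
 \max_AB(A)=\max_{\|\theta\|_M=1}\bigl(\E|\langle\theta,X\rangle_M|\bigr)^2,
\end{equation}
and, up to null sets, the optimal partitions are exactly those given by the
sign of $\langle\theta,X\rangle_M$ for a maximizing $\theta$.
\end{theorem}

\begin{proof}
Linear functionals of log-concave and Student vectors are, up to scale, of the
same type, so Proposition~\ref{prop:examples} covers the two special cases.  By
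Theorem~\ref{thm:main} and induction, every nondegenerate linear functional of
$X$ is strictly single-well.

Given a self-consistent partition, put $Y=\langle b-a,X\rangle_M$.  Its
conditional means on $A$ and $A^c$ differ by $\|b-a\|_M^2>0$.  Let $t$ be their
midpoint.  The nearest-point rule says that $Y\leq t$ on $A$ and $Y\geq t$ on
$A^c$.  Thus $(\Pp(A),t)$ is a self-consistent cut of $Y$, and it must be
$(1/2,0)$.  Centering gives $a=-b$, and $\Pp(Y=0)=0$ identifies $A$.

Now write $Y_\theta=\langle\theta,X\rangle_M$ for $\|\theta\|_M=1$.  Since
$Y_\theta$ is symmetric, $|\E[Y_\theta\1_A]|\leq S_{Y_\theta}(\Pp(A))$ for
every $A$.  Therefore
\[
 B(A)=\max_\theta\frac{(\E[Y_\theta\1_A])^2}{\Pp(A)\Pp(A^c)}
 \leq\max_\theta B_{Y_\theta}(\tfrac12)=\max_\theta(\E|Y_\theta|)^2.
\]
For a maximizing $\theta$, the event $\{Y_\theta<0\}$ attains this bound.
Conversely, an optimal partition is self-consistent, so it equals
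$\{Y_\theta<0\}$ with $\theta=b/\|b\|_M$.  Its gain is
$\|b\|_M^2=(\E|Y_\theta|)^2$, and hence $\theta$ is a maximizer.
\end{proof}

\begin{example}[Independent Student coordinates]
Let $M=I_d$ and let the coordinates of $X$ be independent Student variables
with the same $\nu>2$.  They can be written as $\sigma_i\zeta_i$, with standard
normal $\zeta_i$ and identically distributed, atomless scales $\sigma_i$, all
independent.  Following the usual argument for Gaussian mixtures
\cite{eskenazis-nayar-tkocz}, we condition on the scales and obtain
\[
 \E|\theta^{\mathsf T}X|
 =\sqrt{2/\pi}\;\E\Bigl(\sum_i\theta_i^2\sigma_i^2\Bigr)^{1/2}.
\]
This is a symmetric and strictly concave function of
$(\theta_1^2,\dots,\theta_d^2)$ on the simplex.  It is maximal only when all
$\theta_i^2$ equal $1/d$.  By Theorem~\ref{thm:vector} there are exactly
$2^{d-1}$ optimal partitions, up to null sets and exchange of the cells.  Their
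boundaries are the hyperplanes $x_1\pm x_2\pm\cdots\pm x_d=0$.
\end{example}

\section{Conclusion}\label{sec:conclusion}

For symmetric losses, the feature of the one-cut profile which passes to
independent sums is its monotonicity on each side of the median.  The summands
preserving it are exactly the unimodal laws which share it, and the same holds
for its discrete form on a lattice.  This locates the optimal cut, and the
optimal halfspace, for aggregated losses with polynomial tails, without
computing their laws.  No nondegenerate symmetric summand of finite variance
preserves convexity of the profile, or mere optimality of the central cut, for
all symmetric laws.

The proofs use quadratic loss through the function $\Gamma_X$, and they use
symmetry in an essential way.  We do not know a convolution-closed class of
skewed heavy-tailed laws with a unique self-consistent cut.

\end{document}
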